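# Short Explainable Rules from Few Examples: Dimension-Free Distillation for Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

The explanation size of a decision tree, introduced by Cicalese, Laber, Molinaro and Souza, counts the distinct attributes used by its rules. Unlike depth, it does not limit overfitting: one attribute with distinct values is enough to fit any training set. We ask how much data is needed to find the most accurate tree with short rules.

We answer this question, up to a logarithmic factor, when the tree must imitate a model that can be evaluated at any point and the $d$ attributes are independent with unknown marginals. We show that $O(k\varepsilon^{-2}\log(k/\varepsilon))$ unlabeled examples suffice to obtain a tree of explanation size at most $k$ whose expected error is within $\varepsilon$ of the best such tree. The bound does not depend on the number of attributes, values, classes or leaves. For $k\ge7$ and small $\varepsilon$, $\Omega(k/\varepsilon^2)$ examples are necessary. The tree is represented implicitly, and each rule is computed with $(k/\varepsilon)^{O(k)}\log(2d)$ evaluations of the model. The optimal error itself can be estimated with $(k/\varepsilon)^{O(k)}$ evaluations, independently of $d$.

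## 1 Introduction

A common way to explain a complex model is to distill it into a decision tree [2, 12]. Each prediction then comes with a rule, given by the tests on its path. Cicalese, Laber, Molinaro and Souza [11] observed that repeated tests on one attribute merge into a single interval. They therefore measure a rule by its number of distinct attributes, its *explanation size*. For a given set of objects, they relate this measure to depth and approximate both within a logarithmic factor.

Their guarantees concern the given objects, and accuracy on new objects is examined by experiment. There is an obstacle to a theory of generalization here. If one attribute takes distinct values on the training set, then a tree of explanation size 1 fits every labeling of that set. So the VC dimension of trees with short rules is not bounded by any function of $k$ and $d$. Short rules also do not limit the total number of relevant attributes. If the value of the first attribute selects which other attribute decides the class, every rule has size 2 and all attributes matter.

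One might conclude that optimizing explanation size requires more data than optimizing depth. For distillation with independent attributes, we show that it requires exponentially less.

**Our contributions.** We assume that the model can be evaluated at points of our choice, and that the examples come from an unknown product distribution. The model is arbitrary and need not be close to any tree.

Our main result (Theorem 1) is that $O(k\varepsilon^{-2}\log(k/\varepsilon))$ examples suffice to match the best tree of explanation size $k$, up to expected error $\varepsilon$. The bound $k$ is respected exactly. The tree may have far more leaves than there are examples, and it may branch on values that never occur in the data. A similar guarantee holds for a penalty on the average explanation size (Corollary 1).

The number of examples is optimal up to the logarithm, for $k\ge7$ and $\varepsilon\le 1/256$ (Theorem 2). The result is also specific to explanation size. Finding a nearly optimal threshold tree of depth $D$ requires $\Omega(2^D)$ examples, even for a known model with one attribute (Observation 1).

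Finally, we estimate the optimal error with a number of evaluations that depends only on $k$ and $\varepsilon$ (Theorem 3). One can thus find out how well short rules can imitate a model, at a cost in examples and evaluations that does not grow with the dimension.

These results have three limitations. Independence cannot be relaxed to pairwise independence (Observation 2). The number of evaluations is exponential in $k$. And we do not bound the number of leaves, which is why the tree is represented implicitly.

## 2 Related work

**Distilling models into trees.** TREPAN [12] labels synthetic objects drawn from estimated marginals. Bastani, Kim and Bastani [2] fit a distribution to the data and prove convergence to the greedy tree for the fitted distribution. Neither method is compared with the optimal tree under the true distribution. Boix-Adserà [9] formalizes distillation in the PAC model and shows that it can be cheaper than learning.

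The closest statistical result we know is due to Guo, Huang, Tang and Zhang [16]. They show that optimizing over the product of the empirical marginals works for arbitrary hypothesis classes. Their number of examples is proportional to the dimension times the support size, or roughly to the dimension under a monotonicity condition. For trees with short rules we remove both factors.

**Decision trees with provable guarantees.** The closest algorithm is that of Blanc, Lange, Qiao and Tan [5], for Boolean attributes under the uniform distribution. They smooth the target and search only among trees that test influential attributes. We use both ideas, and Lemma 4 adapts their pruning lemma. Their distribution is known, so the question of how many examples are needed does not arise.

Implicit trees are used for explanations in [7]. Greedy methods are analyzed for monotone targets in [4, 6] and for product distributions in [21]. They return larger trees than those they are compared with.

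**Testing.** On the Boolean cube, the distance to the nearest function of $k$ variables can be estimated with a dimension-free number of queries [13, 17]. Testers for Boolean decision trees appear in [8, 10]. A Boolean tree of depth $k$ involves fewer than $2^k$ attributes, while our trees may involve all of them.

**Techniques.** Our recursion is the sparse sampling scheme of Kearns, Mansour and Ng [18], with one change: they draw new samples at every node, and we reuse one small table everywhere. We control this reuse with an information argument in the spirit of [3, 20, 22]. Random grouping of attributes comes from junta testing [14], and identifying an index through a code comes from sparse recovery [15]. Our lower bound uses rare events, as do lower bounds in reinforcement learning [1].

## 3 Model

An object is a point of $X=X_1\times\dots\times X_d$, where each $X_i$ is a finite ordered set of arbitrary size. A *model* is a function $f:X\to C$, where $C$ is a finite set of classes. Objects follow an unknown distribution $\mu=\mu_1\times\dots\times\mu_d$. An algorithm may draw independent *examples* from $\mu$ and may *evaluate* $f$ at any point.

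**Explanation size and error.** A threshold tree $T$ uses tests of the form "Is $x_i<t$?". Let $\mathrm{expl}_T(x)$ be the number of distinct attributes on the path of $x$. Following [11], we set

$$\mathrm{expl}_{wc}(T)=\max_x \mathrm{expl}_T(x),\qquad \mathrm{expl}_{avg}(T)=\mathbb E_{x\sim\mu}\,\mathrm{expl}_T(x).$$

The error of $T$ is $\mathrm{err}(T)=\Pr_{x\sim\mu}[T(x)\ne f(x)]$. We write $\mathrm{opt}_k$ for the smallest error of a tree with $\mathrm{expl}_{wc}\le k$. For $\lambda\ge0$, let

$$\mathrm{cost}_\lambda(T)=\mathrm{err}(T)+\lambda\,\mathrm{expl}_{avg}(T).$$

**Multiway trees.** A multiway tree *reads* the full value of an attribute at each internal node, and never reads an attribute twice. As shown in [11, Appendix A], the two kinds of trees can be converted into each other, preserving the class and the set of attributes on every object's path. A read is simulated by threshold tests, and a threshold tree is simulated by reading each attribute when it is first tested. We therefore work with multiway trees of depth at most $k$.

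A *history* $h$ is a sequence of pairs $(i,a)$ with distinct attributes $i$ and values $a\in X_i$. Its length is $|h|$, and $U(h)$ is its set of unread attributes. An *action* at $h$ is an unread attribute or a class. A multiway tree specifies an action at each history that it reaches.

We write $x^{S\leftarrow y}$ for $x$ with its coordinates in $S$ copied from $y$. For a function $g$ on $X$, we write $g_h(x)$ for the value of $g$ after the values in $h$ are substituted into $x$. Classes are identified with the standard basis vectors of $\mathbb R^C$, and $|\cdot|$ denotes the Euclidean norm of a vector.

## 4 Tradeoff between examples and explanation size

Most leaves of a tree with short rules may contain no example. Nevertheless, a number of examples nearly linear in the length of a rule is enough.

**Theorem 1.** *Let $k\ge1$, $\varepsilon\in(0,1/2]$ and $\lambda\ge0$. There is a randomized algorithm that, for every model $f$ and every product distribution $\mu$, draws $O(k\varepsilon^{-2}\log(k/\varepsilon))$ examples and defines a tree $\widehat T$ with the following properties.*

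1. *(Short rules) $\mathrm{expl}_{wc}(\widehat T)\le k$.*
2. *(Accuracy) The expected cost satisfies*
$$\mathbb E\,\mathrm{cost}_\lambda(\widehat T)\le\min_{\mathrm{expl}_{wc}(T)\le k}\mathrm{cost}_\lambda(T)+(1+\lambda k)\varepsilon .$$
*In particular, for $\lambda=0$ we have $\mathbb E\,\mathrm{err}(\widehat T)\le \mathrm{opt}_k+\varepsilon$.*
3. *(Computation) The multiway path of any object is computed with $(k/\varepsilon)^{O(k)}\log(2d)$ evaluations of $f$, in time $(k/\varepsilon)^{O(k)}\mathrm{poly}(d)$, and with no further examples.*

The excess cost is nonnegative, so Markov's inequality, repetition and validation give a high-probability version in the usual way. When the average explanation size is penalized, the bound $k$ can be dropped.

**Corollary 1.** *In the setting of Theorem 1, let $\lambda\in(0,1]$. Then $O(\lambda^{-1}\varepsilon^{-2}\log^4(1/(\lambda\varepsilon)))$ examples suffice to obtain a tree whose expected $\mathrm{cost}_\lambda$ is within $2\varepsilon$ of the minimum over all trees.*

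The proofs are in Appendix C. We describe here the idea that replaces uniform convergence.

A *table* $G$ consists of $q$ independent examples $G^1,\dots,G^q$, its rows. Given a tree, consider two ways of running it.

- The *true run* uses a new object $x\sim\mu$.
- The *shuffled run* builds an object from the table. When the tree reads attribute $i$, it receives $G^s_i$ for a new uniformly random row index $s$. When it outputs a class, all unread attributes are filled in from one more uniformly random row.

The *outcome* of a run consists of the final history, the class and the completed object.

A tree built from $G$ can distinguish the two runs, for instance by checking whether the value just read appears in the table. We therefore require it to discard a column of $G$ as soon as it reads the corresponding attribute. This restriction, together with a bounded choice of actions, makes the runs nearly indistinguishable.

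**Lemma 1.** *Let $\mu$ be a product distribution and $q\ge2$. For each history $h$ with $|h|\le k$, fix a list $H(h)$ of at most $m$ actions, containing only classes when $|h|=k$. Suppose each table $G$ determines a tree $T_G$ whose action at $h$ lies in $H(h)$ and is a function of $h$ and of the columns of $G$ in $U(h)$. Let $P$ and $Q$ be the laws of the outcomes of the shuffled and true runs of $T_G$, including the randomness of $G$. Then*

$$\mathrm{KL}(P\,\|\,Q)\le\frac{(k+1)\ln m}{q-1}.$$

Each action reveals at most $\ln m$ nats about the table. A column about which something has been revealed can give a biased answer, but a random entry carries only a $1/q$ fraction of that information. The column is then discarded, so its information cannot be used again. The proof, in Appendix B, turns this accounting into a telescoping sum.

Listing all actions would give a bound depending on $\log d$. Section 5 constructs lists of size $\mathrm{poly}(k/\varepsilon)$ that still allow a nearly optimal tree.

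### 4.1 Lower bounds

The following bounds hold even if the algorithm knows $f$ completely and has unlimited time. They are proved in Appendix D.

**Theorem 2.** *Let $k\ge7$ and $0<\varepsilon\le1/256$. There is a two-class model on $k+1$ attributes, each with at most three values, with the following property. Every algorithm that returns a tree with $\mathrm{expl}_{wc}\le k$ and expected error at most $\mathrm{opt}_k+\varepsilon$, for all product distributions, needs $\Omega(k/\varepsilon^2)$ examples.*

Depth behaves very differently.

**Observation 1.** *For every $D\ge1$ there is a model with one attribute with the following property. If an algorithm draws at most $2^{D-1}$ examples and returns a threshold tree of depth at most $D$, then its expected error is at least $1/5$ under some distribution for which such a tree has error zero.*

The independence assumption cannot simply be removed.

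**Observation 2.** *For every $n$ there is a model with three attributes with the following property. If an algorithm draws $n$ examples and returns a tree with $\mathrm{expl}_{wc}\le1$, then its expected error is at least $1/4$ under some pairwise independent distribution with $\mathrm{opt}_1=0$.*

## 5 A sample-efficient algorithm

The algorithm first screens the actions at a history and then plans on the shuffled table.

For screening, we smooth $f$ by overwriting a small random fraction of the attributes with those of one fixed example $y$. This needs no knowledge of $\mu$. It barely changes the accuracy of any tree with short rules, and it leaves few influential attributes at every history. We find those attributes by splitting all attributes into random groups and decoding one index from each group.

The parameters are

$$\theta=\frac{\varepsilon}{18k},\qquad \eta=\frac{\varepsilon^2}{288k},\qquad p=\left\lceil\frac1\theta\ln\frac1\theta\right\rceil,\qquad M=\left\lceil\frac{384p}{\theta^3}\right\rceil,$$

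$$B=\lceil M/\eta\rceil,\qquad m=p(B+1),\qquad q=1+\left\lceil\frac{9(k+1)\ln m}{2\varepsilon^2}\right\rceil .$$

A *mask* is a random set containing each attribute independently with probability $\eta$. We also assign to the attributes binary codewords of length $\ell=O(\log(2d))$, any two of which differ in at least $\ell/4$ positions. The greedy Gilbert–Varshamov construction provides them in time $\mathrm{poly}(d)$. For a set $\Gamma$ of attributes, $\Gamma_j$ denotes those whose codeword has a 1 in position $j$.

---

**Algorithm 1** Shuffle-DT

*Initialization.* Make the following choices once, independently.

1. Draw an example $y$, pairs of examples $(z^s,w^s)$ for $s\le p$, and a table $G$ with $q$ rows.
2. Draw masks $S_1,\dots,S_M$, and let $\hat v(x)=\frac1M\sum_{l=1}^M f(x^{S_l\leftarrow y})$.
3. Assign each attribute independently and uniformly to one of $B$ groups.

*The list $H(h)$.*

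4. Include the classes $f_h(z^s)$ for all $s\le p$.
5. If $|h|<k$, do the following for each $s\le p$ and each group $\Gamma$. Form the word whose $j$-th bit is 1 exactly when
$$\big|\hat v_h(z^s)-\hat v_h\big((z^s)^{\Gamma_j\leftarrow w^s}\big)\big|>\theta/2 .$$
Include the attribute with the nearest codeword, if it is unread.

*The action of $\widehat T$ at $h$.*

6. Give each class $b\in H(h)$ the score $\frac1q\sum_{s=1}^q\mathbf 1[f_h(G^s)=b]$.
7. Give each attribute $i\in H(h)$ the score $\frac1q\sum_{s=1}^q W\big(h+(i,G^s_i)\big)-\lambda$, computing $W$ recursively.
8. Let $W(h)$ be the largest score, and take the action that attains it.

All ties are broken in a fixed order.

---

The action is defined at every history of length at most $k$, including those whose values appear in no example. The model supplies the information about the values already read, and the table supplies the information about the unread ones.

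**Remark 1.** The algorithm uses the values in $h$ only through evaluations of $f$. Hence, if $f$ is a tree ensemble with at most $t$ thresholds per attribute, $\widehat T$ can be written as a threshold tree of depth at most $k\lceil\log_2(t+1)\rceil$ using those same thresholds.

## 6 Estimating the optimal error

The factor $\log d$ in the number of evaluations is needed just to name an attribute. Suppose $f(x)=x_j$ on uniform bits, with $j$ unknown, and $k=1$. A tree with expected error at most $1/4$ identifies $j$ with probability at least $1/2$, and each evaluation reveals one bit. If we want only the optimal error, this factor disappears.

**Theorem 3.** *Let $k\ge1$ and $\varepsilon\in(0,1/2]$. For every model $f$ and every unknown product distribution, $\mathrm{opt}_k$ can be estimated within $\pm\varepsilon$, with probability at least $2/3$, from $O(k\varepsilon^{-2}\log(k/\varepsilon))$ examples and $(k/\varepsilon)^{O(k)}$ evaluations of $f$.*

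The reason is that reading a whole random group of attributes is hardly more useful than reading its most influential member.

**Lemma 2.** *There is $B'=(k/\varepsilon)^{O(k)}$ such that the following holds for every model and product distribution. Assign the attributes independently and uniformly to $B'$ groups. Let $\widetilde{\mathrm{opt}}_k$ be the smallest error of a tree that reads at most $k$ entire groups on each path. Then $\widetilde{\mathrm{opt}}_k\le\mathrm{opt}_k$ and $\mathbb E\,\widetilde{\mathrm{opt}}_k\ge\mathrm{opt}_k-2\varepsilon$.*

Each group can be treated as one attribute with very many values. Since Theorem 1 does not depend on the number of values, it applies to this smaller instance. The details are in Appendix E.

## 7 Conclusion

For distillation with independent attributes, we determined up to a logarithmic factor how many examples are needed to optimize a tree with short rules. The answer is nearly linear in the explanation size and independent of the dimension, whereas it is exponential for depth.

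We leave open whether the logarithmic factor is necessary, and whether the number of evaluations can be subexponential in $k$. It would also be useful to identify forms of weak dependence that avoid Observation 2.

# Appendix

## A Influences and smoothing

For $g:X\to\mathbb R^C$, let $\|g\|^2=\mathbb E_\mu|g(x)|^2$. We use the Efron–Stein decomposition $g=\sum_{A\subseteq[d]}g^{=A}$ [19, Section 8.3]. Its components are orthogonal. The component $g^{=A}$ depends only on the coordinates in $A$ and has mean zero in each of them. It vanishes if $g$ ignores some coordinate in $A$. We write $g^{\le k}=\sum_{|A|\le k}g^{=A}$.

The influence of attribute $i$ is $\mathrm{Inf}_i(g)=\sum_{A\ni i}\|g^{=A}\|^2$. Let $E_Rg$ be the average of $g$ over the coordinates in $R$. For independent $z,w\sim\mu$,

$$\tfrac12\,\mathbb E\,|g(z)-g(z^{R\leftarrow w})|^2=\|g-E_Rg\|^2\le\sum_{i\in R}\mathrm{Inf}_i(g).\tag{1}$$

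Define

$$\mathrm{val}(T,g)=\mathbb E\langle T(x),g(x)\rangle-\lambda\,\mathrm{expl}_{avg}(T),$$

and let $V_j(g)$ be its maximum over multiway trees of depth at most $j$. Then $\mathrm{cost}_\lambda(T)=1-\mathrm{val}(T,f)$. Since $|T(x)|=1$,

$$|V_j(g)-V_j(g')|\le\mathbb E\,|g(x)-g'(x)|.\tag{2}$$

A tree of depth at most $k$ is a sum, over its leaves, of functions of at most $k$ coordinates. Hence $T=T^{\le k}$, and Cauchy–Schwarz gives

$$|\mathrm{val}(T,g)-\mathrm{val}(T,g')|\le\|(g-g')^{\le k}\|.\tag{3}$$

For a fixed example $y$ and a random mask $S$, put

$$v(x)=\mathbb E_S\,f(x^{S\leftarrow y}),\qquad \Delta=\|(v-f)^{\le k}\|.$$

The values of $v$ are probability vectors, so any two are at distance at most $\sqrt2$.

**Lemma 3.** *For every $y$ and every history $h$, we have $\sum_i\mathrm{Inf}_i(v_h)\le1/\eta$. Moreover, $\mathbb E_{y\sim\mu}\Delta^2\le8k\eta=\varepsilon^2/36$.*

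*Proof.* We can write $v_h=\mathbb E_S\,g_S$, where $\|g_S\|=1$ and $g_S$ ignores the coordinates in $S$. Thus $g_S^{=A}=0$ unless $S\cap A=\emptyset$. By Cauchy–Schwarz,

$$\|v_h^{=A}\|^2\le(1-\eta)^{|A|}\,\mathbb E_S\|g_S^{=A}\|^2 .$$

Multiply by $|A|$, use $|A|(1-\eta)^{|A|}\le1/\eta$, and sum over $A$. This proves the first claim.

For the second, fix $S$ and $y$. As a function of $x$, the term $f^{=A}(x^{S\leftarrow y})$ is an Efron–Stein component on $A\setminus S$. So the part of $f(x^{S\leftarrow y})-f(x)$ of order at most $k$ is

$$\sum_{\substack{A\cap S\ne\emptyset\\|A\setminus S|\le k}}f^{=A}(x^{S\leftarrow y})\;-\sum_{\substack{A\cap S\ne\emptyset\\|A|\le k}}f^{=A}(x).$$

For independent $x,y\sim\mu$, both $x$ and $x^{S\leftarrow y}$ have law $\mu$. The mean square of this expression is therefore at most

$$4\sum_A\|f^{=A}\|^2\,\mathbf 1\big[A\cap S\ne\emptyset,\ |A\setminus S|\le k\big].$$

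The event in brackets forces $S$ to meet the first $\min(|A|,k+1)$ elements of $A$, so its probability is at most $(k+1)\eta$. Jensen's inequality over $S$ now gives $\mathbb E\Delta^2\le4(k+1)\eta\le8k\eta$. ∎

## B Proof of Lemma 1

We view each run as a process with $k+1$ steps. Its state after $t$ steps is $Z_t=(\tau_t,G_{U_t})$. Here $\tau_t$ records the actions and answers so far, $U_t$ is the set of remaining columns, and $G_{U_t}$ is the table restricted to those columns. Initially $\tau_0$ is empty and $U_0=[d]$.

A step has three parts.

1. An action $\alpha$ is chosen. By hypothesis it is a function of $Z_t$, the same function in both runs. Given $\tau_t$, it has at most $m$ possible values.
2. The action determines a set $J$ of columns: $J=\{i\}$ if it reads $i$, and $J=U_t$ if it outputs a class. An answer $a$ is drawn. It is a uniformly random row of $G_J$ in the shuffled run, and an independent sample from $\mu_J=\prod_{i\in J}\mu_i$ in the true run.
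3. The pair $(\alpha,a)$ is appended to $\tau_t$, and $U_{t+1}=U_t\setminus J$.

After a class is output, any remaining steps use a dummy action with $J=\emptyset$. The outcome is determined by $Z_{k+1}$.

Below, expectations, conditional laws $\mathcal L(\cdot\mid\cdot)$ and mutual informations $I$ refer to the shuffled run. Let $K_t$ be the divergence of the shuffled law of $Z_t$ from its true law, and define

$$\Phi_t=\mathbb E\,\mathrm{KL}\big(\mathcal L(G_{U_t}\mid\tau_t)\,\|\,\mu_{U_t}^{\otimes q}\big).$$

Then $K_0=\Phi_0=0$. Fix a step, and put

$$Y=(\tau_t,\alpha,G_{U_{t+1}}),\qquad \kappa_t=\mathbb E\,\mathrm{KL}\big(\mathcal L(a\mid Y)\,\|\,\mu_J\big).$$

The variable $Y$ is the same function of $Z_t$ in both runs, and $Z_{t+1}=(Y,a)$. In the true run, the law of $a$ given $Y$ is $\mu_J$. The chain rule and data processing give

$$K_{t+1}\le K_t+\kappa_t.\tag{4}$$

We now charge $\kappa_t$ to the potential $\Phi$. Revealing the action gives

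$$\mathbb E\,\mathrm{KL}\big(\mathcal L(G_{U_t}\mid\tau_t,\alpha)\,\|\,\mu_{U_t}^{\otimes q}\big)=\Phi_t+I(G_{U_t};\alpha\mid\tau_t)\le\Phi_t+\ln m.$$

Since $\mu$ is a product, the chain rule splits the left side into

$$\underbrace{\mathbb E\,\mathrm{KL}\big(\mathcal L(G_{U_{t+1}}\mid\tau_t,\alpha)\,\|\,\mu_{U_{t+1}}^{\otimes q}\big)}_{\Psi}+\mathbb E\,\mathrm{KL}\big(\mathcal L(G_J\mid Y)\,\|\,\mu_J^{\otimes q}\big).$$

For any law $\nu$ on $q$ rows, with row marginals $\nu_s$, superadditivity and convexity of divergence give

$$\mathrm{KL}(\nu\,\|\,\mu_J^{\otimes q})\ge\sum_s\mathrm{KL}(\nu_s\,\|\,\mu_J)\ge q\,\mathrm{KL}\Big(\frac1q\sum_s\nu_s\,\Big\|\,\mu_J\Big).$$

For $\nu=\mathcal L(G_J\mid Y)$, the average of the row marginals is $\mathcal L(a\mid Y)$, because the row index is drawn independently. Therefore

$$\Psi+q\kappa_t\le\Phi_t+\ln m.\tag{5}$$

Revealing the answer may also give information about the remaining columns:

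$$\Phi_{t+1}=\Psi+I(G_{U_{t+1}};a\mid\tau_t,\alpha)\le\Psi+\kappa_t.\tag{6}$$

The inequality holds because $\kappa_t$ equals this mutual information plus the nonnegative term $\mathbb E\,\mathrm{KL}(\mathcal L(a\mid\tau_t,\alpha)\,\|\,\mu_J)$.

By (5) and (6), $(q-1)\kappa_t\le\Phi_t-\Phi_{t+1}+\ln m$. Summing over the $k+1$ steps and using (4), we obtain $K_{k+1}\le(k+1)\ln m/(q-1)$. ∎

## C Proof of Theorem 1

### C.1 The lists allow a nearly optimal tree

Fix $y$, and hence $v$. Call an unread attribute $i$ *relevant* at $h$ if

$$\Pr_{z,w\sim\mu}\big[\,|v_h(z)-v_h(z^{\{i\}\leftarrow w})|>\theta\,\big]\ge\theta .$$

**Lemma 4.** *There is a tree $T^*$ of depth at most $k$, determined by $y$, $f$ and $\mu$, that reads only attributes relevant at the current history and satisfies*

$$\mathrm{val}(T^*,f)\ge V_k(f)-2\Delta-3k\theta.$$

*Proof.* By induction on $j$, we construct for each $h$ a tree of depth at most $j$ that continues from $h$, reads only relevant attributes, and has value at least $V_j(v_h)-3j\theta$ on $v_h$.

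Take a tree attaining $V_j(v_h)$. We may assume that it reads only attributes in $U(h)$. If it is a leaf, keep it. Otherwise let $i$ be its root, so that

$$V_j(v_h)=\mathbb E_{a\sim\mu_i}V_{j-1}(v_{h+(i,a)})-\lambda.$$

If $i$ is relevant, read it and apply the induction hypothesis to each child. If it is not, (2) gives

$$V_j(v_h)\le V_{j-1}(v_h)+\mathbb E\,|v_h(z)-v_h(z^{\{i\}\leftarrow w})|\le V_{j-1}(v_h)+3\theta,$$

and we use the tree constructed for $h$ and $j-1$.

Taking $h=\emptyset$ and $j=k$, and applying (3) twice, proves the lemma. ∎

**Lemma 5.** *Fix $y$ and a history $h$ with $|h|<k$. If $i$ is relevant at $h$, then $\Pr[i\notin H(h)]\le2\theta$, over the pairs, masks and groups.*

*Proof.* Call a pair $(z,w)=(z^s,w^s)$ a *witness* if $|v_h(z)-v_h(z^{\{i\}\leftarrow w})|>\theta$. The probability that there is no witness is at most $(1-\theta)^p\le\theta$.

Let $\Gamma$ be the group of $i$. Fix an index $s$ and a position $j$, without conditioning on the pair being a witness. Put

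$$z'=z^{(\Gamma_j\cap\{i\})\leftarrow w},\qquad z''=z^{\Gamma_j\leftarrow w}.$$

Given the groups, $z'$ has law $\mu$, and $z''$ is obtained from it by resampling $\Gamma_j\setminus\{i\}$. Every attribute other than $i$ lies in $\Gamma$ with probability $1/B$. By (1) and Lemma 3,

$$\mathbb E\,|v_h(z')-v_h(z'')|^2\le\frac2{\eta B}\le\frac2M.$$

At any fixed point, $\hat v_h$ is an average of $M$ independent unit vectors with mean $v_h$, so its mean squared error is at most $1/M$. Thus the quantity

$$\zeta_{s,j}=\big|\big(\hat v_h(z)-\hat v_h(z'')\big)-\big(v_h(z)-v_h(z')\big)\big|$$

satisfies $\mathbb E\zeta_{s,j}^2\le3(1/M+1/M+2/M)=12/M$.

Call $j$ *bad for $s$* if $\zeta_{s,j}\ge\theta/2$. This has probability at most $48/(M\theta^2)$. By Markov's inequality and a union bound, some $s$ has at least $\ell/8$ bad positions with probability at most $384p/(M\theta^2)\le\theta$.

So, with probability at least $1-2\theta$, some witness has fewer than $\ell/8$ bad positions. For this witness, $|v_h(z)-v_h(z')|$ is zero where the codeword of $i$ has a 0, and exceeds $\theta$ where it has a 1. The word formed in Step 5 therefore agrees with that codeword at every position that is not bad. Since codewords differ in at least $\ell/4$ positions, it decodes to $i$. ∎

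Say that a tree *respects* the lists if its action at every history $h$ that it reaches lies in $H(h)$. Let $V^H$ be the largest value on $f$ of such a tree.

**Lemma 6.** $\mathbb E\,V^H\ge V_k(f)-2\varepsilon/3$.

*Proof.* Follow $T^*$ until its action is missing from the list, and then output any listed class. This tree respects the lists and never reads more than $T^*$.

Given $y$, the path of a new object in $T^*$ is independent of the pairs, masks and groups. By Lemma 5, some attribute on that path is missing with probability at most $2k\theta$. The loss in that case is at most 1.

At a leaf $h$ of $T^*$ with class $b$, let $\beta=\Pr_x[f_h(x)=b]$. The class is missing with probability $(1-\beta)^p$, and replacing it loses at most $\beta$, conditional on reaching $h$. The expected loss is at most $\beta(1-\beta)^p\le1/p\le\theta$.

Lemmas 3 and 4 now give

$$\mathbb E\,V^H\ge V_k(f)-2\,\mathbb E\Delta-6k\theta\ge V_k(f)-\frac\varepsilon3-\frac\varepsilon3.\qquad∎$$

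### C.2 Planning on the table

Condition on all random choices except $G$. The lists are then fixed and have at most $m$ actions each. Backward induction on $|h|$ proves three facts.

- Both $W(h)$ and the action at $h$ depend on $G$ only through the columns in $U(h)$.
- Given $G$, $W(h)$ is the expected payoff of the shuffled run continued from $h$. The payoff is 1 for agreeing with $f$ on the completed object, minus $\lambda$ for each further read.
- $\mathbb E_G W(h)$ is at least the value on $f_h$ of every continuation that respects the lists.

For the third fact, note that the expected maximum score is at least every expected score. The score of a class is unbiased. For an attribute $i$ and a fixed value $a$, the first fact shows that $W(h+(i,a))$ is independent of column $i$. Hence

$$\mathbb E_G\,W\big(h+(i,G^s_i)\big)=\mathbb E_{a\sim\mu_i}\,\mathbb E_G\,W\big(h+(i,a)\big),$$

and the induction hypothesis applies.

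The first fact also allows us to use Lemma 1. Payoffs lie in $[-\lambda k,1]$, so Pinsker's inequality gives

$$\mathbb E_G\,\mathrm{val}(\widehat T,f)\ge\mathbb E_G\,W(\emptyset)-(1+\lambda k)\sqrt{\frac{(k+1)\ln m}{2(q-1)}}\ge V^H-(1+\lambda k)\frac\varepsilon3 .$$

Averaging over the other choices and using Lemma 6 proves Item 2. Item 1 holds because the lists contain no attributes when $|h|=k$.

The algorithm draws $1+2p+q=O(k\varepsilon^{-2}\log(k/\varepsilon))$ examples. Computing an action explores $O((mq)^k)$ histories, each requiring at most $p+q+2pB\ell M$ evaluations of $f$. All of $p,q,m,B,M$ are polynomial in $k/\varepsilon$, and decoding by exhaustive search takes time $\mathrm{poly}(d)$. A path has at most $k+1$ actions, which proves Item 3. ∎

### C.3 Proof of Corollary 1

Take a multiway tree minimizing $\mathrm{cost}_\lambda$. From every node reached with positive probability, the expected number of further reads is at most $1/\lambda$. Otherwise, turning the node into a leaf would lower the cost.

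By Markov's inequality, the probability of more than $\lceil2/\lambda\rceil$ further reads is at most $1/2$. Iterating, a path is longer than $k=\lceil2/\lambda\rceil\lceil\log_2(1/\varepsilon)\rceil$ with probability at most $\varepsilon$. Truncating at depth $k$ thus raises the cost by at most $\varepsilon$. Apply Theorem 1 with accuracy $\varepsilon/(1+\lambda k)$, and note that $\lambda k=O(\log(1/\varepsilon))$. ∎

## D Proofs of the lower bounds

### D.1 Proof of Theorem 2

**Construction of the hard instance.** Let $r=\lfloor(k+1)/2\rfloor\ge4$. There are $r$ pairs of attributes $(a_t,b_t)$ with values in $\{-1,0,1\}$. If $k$ is even, there is one more attribute $x_0$, a uniform sign. If $k$ is odd, $x_0$ denotes the constant 1. Define

$$f=x_0\prod_{t=1}^rF(a_t,b_t),\qquad F(a,b)=\begin{cases}ab&\text{if }ab\ne0,\\1&\text{otherwise.}\end{cases}$$

Put $\gamma=128\varepsilon\le1/2$ and $\rho_\pm=(1\pm\gamma)/(4r)$. In each pair, one attribute is zero with probability $\rho_+$ and the other with probability $\rho_-$. Nonzero values are uniform signs. Independent fair coins $\sigma_t$, hidden from the algorithm, decide which attribute in pair $t$ gets $\rho_+$. Each choice of $\sigma$ defines a product distribution.

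**Analysis.** Consider first a tree that knows $\sigma$. It begins by reading the $\rho_+$ attribute of every pair. If it finds a zero, it skips that attribute's partner. Otherwise it skips the partner in the first pair. It reads everything else and predicts as if the skipped attribute were zero. Thus

$$\mathrm{opt}_k\le\tfrac12(1-\rho_+)^r(1-\rho_-).\tag{7}$$

Now take the algorithm's tree. Extend it, without changing its predictions, so that every path leaves exactly one attribute unread. In each pair, call the attribute read first its *leader*. Let $\mathcal E$ be the event that all leaders and the unread attribute are nonzero. On $\mathcal E$, flipping the sign of the unread attribute changes $f$ and preserves the path, the probability of the object, and $\mathcal E$. The error is therefore at least $\Pr[\mathcal E]/2$.

Condition on the $n$ examples and on the algorithm's coins. The $\sigma_t$ remain independent, so the pairs of a new object are independent under the posterior. Let $u_t$ be the smaller of the posterior probabilities of $a_t\ne0$ and $b_t\ne0$.

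Whatever the tree has seen before reaching pair $t$, its leader is nonzero with probability at least $u_t$. By induction on the tree, all leaders are nonzero with probability at least $\prod_tu_t$. Given the path, the unread attribute is nonzero with probability at least $1-\rho_+$.

Over the choice of $\sigma$ and the examples, the $u_t$ are independent, and

$$\mathbb E\,u_t=1-\frac{1+\gamma\delta}{4r},$$

where $\delta$ is the total variation distance between the two possible laws of the $n$ samples of one pair.

The divergence between Bernoulli laws with means $\alpha$ and $\beta$ is at most $(\alpha-\beta)^2/(\beta(1-\beta))$. Here the means differ by $\gamma/(2r)$ and lie in $[1/(8r),1/8]$. So each sample of a pair contributes divergence at most $5\gamma^2/r$. If $n\le r/(40\gamma^2)$, Pinsker's inequality gives $\delta\le1/4$.

Write $\omega=\gamma/(4r(1-\rho_+))$. Then

$$\mathbb E\,u_t\ge(1-\rho_+)\Big(1+\frac{3\omega}4\Big),\qquad 1-\rho_-=(1-\rho_+)(1+2\omega).$$

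By (7), the excess error, averaged over $\sigma$, is at least

$$\frac12(1-\rho_+)^{r+1}\Big[\Big(1+\frac{3\omega}4\Big)^r-(1+2\omega)\Big]\ge\frac12(1-\rho_+)^{r+1}\,\frac{r\omega}4=\frac{\gamma}{32}(1-\rho_+)^r\ge\frac{\gamma}{64}.$$

We used $r\ge4$ and $\rho_+\le1/(2r)$. Since $\gamma/64=2\varepsilon$, the algorithm fails for some $\sigma$. It therefore needs more than $r/(40\gamma^2)=\Omega(k/\varepsilon^2)$ examples. ∎

### D.2 Proof of Observation 1

Let $s=2^D$, let the attribute range over $\{1,\dots,5s\}$, and let $f$ be its parity. Draw $s$ independent uniform points, and let $\mu$ select one of them by a uniform index. A balanced tree of depth $D$ separates these points and has error zero.

Any tree of depth at most $D$ splits the range into at most $s$ intervals, so it misclassifies at least $(5s-s)/2=2s$ points. After at most $s/2$ examples, a new object has an unseen index with probability at least $1/2$. It is then uniform and independent of the algorithm's tree. The expected error is at least $\frac12\cdot\frac25=\frac15$. ∎

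### D.3 Proof of Observation 2

Let $x_1$ be a uniform sign. Independently, let $x_3=(u,e)$ be uniform in $\{1,\dots,2n\}\times\{\pm1\}$. For a hidden uniformly random function $\sigma:\{1,\dots,2n\}\to\{\pm1\}$, set $x_2=x_1\,e\,\sigma(u)$. The model is $f=x_1x_2$.

The attributes are pairwise independent, and $x_3$ determines $f$, so $\mathrm{opt}_1=0$. A tree of explanation size at most 1 depends on at most one attribute. If it does not use $x_3$, its error is $1/2$. If it does, then $u$ is unseen with probability at least $1/2$, and in that case the expected error is $1/2$. ∎

## E Proof of Theorem 3

Throughout this appendix, $\lambda=0$.

### E.1 Proof of Lemma 2

Reading a group reveals each of its attributes, so $\widetilde{\mathrm{opt}}_k\le\mathrm{opt}_k$. For the other direction, keep $\theta$, $\eta$ and $v$ as before, and put

$$m_0=\frac1{\eta\theta^2},\qquad B'=\left\lceil\frac{(m_0+1)^{4k}}{\eta^2\varepsilon^4}\right\rceil .$$

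Let $\widetilde V_j(g)$ be the largest value on $g$ of a tree that reads at most $j$ groups.

Fix $y$ and a restriction $g=v_h$. Call $i$ *heavy* if $\mathrm{Inf}_i(g)>\theta^2$. By Lemma 3 there are at most $m_0$ heavy attributes, and they do not depend on the grouping. Define

$$\xi(g)=\Big(\sum_{i\ne i'\text{ in the same group}}\mathrm{Inf}_i(g)\,\mathrm{Inf}_{i'}(g)\Big)^{1/4},$$

where the sum is over ordered pairs. Lemma 3 and Jensen's inequality give $\mathbb E\,\xi(g)\le(\eta^2B')^{-1/4}$.

**Claim 1.** *For $j\ge1$,*

$$\widetilde V_j(g)\le\max\Big\{\widetilde V_{j-1}(g),\ \max_{i\text{ heavy}}\mathbb E_{a\sim\mu_i}\widetilde V_{j-1}(g_{(i,a)})\Big\}+\theta+\xi(g).$$

*Proof of the claim.* Take an optimal tree $T$ that reads only nonempty groups. If it is a leaf, the claim is immediate. Otherwise its root reads a group $\Gamma$. Let $i$ be the most influential member of $\Gamma$, and let $s$ be the total influence of the other members.

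For each $i'\in\Gamma\setminus\{i\}$, the influences in $\Gamma\setminus\{i'\}$ sum to at least $s$. Hence $s^2\le\xi(g)^4$. Put $R=\Gamma\setminus\{i\}$ if $i$ is heavy, and $R=\Gamma$ otherwise. By (1),

$$\|g-E_Rg\|\le\sqrt{\theta^2+s}\le\theta+\xi(g).$$

It follows that $\mathrm{val}(T,g)\le\mathrm{val}(T,E_Rg)+\theta+\xi(g)$.

The quantity $\mathrm{val}(T,E_Rg)$ is the value on $g$ of the randomized tree that gives $T$ independent random values in place of the coordinates in $R$. If $R=\Gamma$, this tree reads at most $j-1$ groups. Otherwise it reads the heavy attribute $i$ and then at most $j-1$ groups. Both cases are covered by the maximum. ∎

Let

$$e_j=\max_h\ \mathbb E\big(\widetilde V_j(v_h)-V_j(v_h)-j\theta\big)_+,$$

with the expectation over the grouping. Then $e_0=0$. The value $V_j(g)$ is at least $V_{j-1}(g)$, and at least $\mathbb E_aV_{j-1}(g_{(i,a)})$ for every $i$. Subtract it in Claim 1, and bound the resulting maximum by the sum of the positive parts of its terms. This gives

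$$e_j\le(m_0+1)\,e_{j-1}+(\eta^2B')^{-1/4}.$$

Hence $e_k\le(m_0+1)^k(\eta^2B')^{-1/4}\le\varepsilon$. Together with (3), this shows that for every $y$,

$$\mathbb E\,\widetilde V_k(v)\le V_k(f)+\Delta+k\theta+\varepsilon.\tag{8}$$

It remains to replace $v$ by $f$ on the left. Let $\Pi$ be the projection onto the components $A$ that meet at most $k$ groups. A tree reading at most $k$ groups satisfies $T=\Pi T$, so

$$\widetilde V_k(f)\le\widetilde V_k(v)+\|\Pi(v-f)\|.$$

A set with more than $k$ elements meets at most $k$ groups only if two of its first $k+1$ elements share a group. This has probability at most $k^2/B'$. Using $\|v-f\|^2\le2$ and averaging also over $y$, we get

$$\mathbb E\,\|\Pi(v-f)\|^2\le\mathbb E\Delta^2+\frac{2k^2}{B'}\le\frac{\varepsilon^2}4.$$

With (8) and Lemma 3, this yields

$$\mathbb E\,\widetilde V_k(f)\le V_k(f)+\frac\varepsilon6+\frac\varepsilon{18}+\varepsilon+\frac\varepsilon2\le V_k(f)+2\varepsilon.\qquad∎$$

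### E.2 The estimator

Group the attributes as in Lemma 2, and treat each group as one attribute, ordered arbitrarily. The distribution is still a product. Run Algorithm 1 on this instance, and output the empirical error of its tree $\widehat T$ on $\lceil\varepsilon^{-2}\rceil$ new examples.

Both $\mathrm{err}(\widehat T)-\widetilde{\mathrm{opt}}_k$ and $\mathrm{opt}_k-\widetilde{\mathrm{opt}}_k$ are nonnegative. Their expectations are at most $\varepsilon$ and $2\varepsilon$, by Theorem 1 and Lemma 2. The empirical error differs from $\mathrm{err}(\widehat T)$ by at most $\varepsilon$ in expectation. So the expected distance between the output and $\mathrm{opt}_k$ is at most $4\varepsilon$. Running the procedure with $\varepsilon/12$ in place of $\varepsilon$ and applying Markov's inequality gives the stated accuracy with probability at least $2/3$.

The number of examples is $O(k\varepsilon^{-2}\log(k/\varepsilon))$. The grouped instance has at most $B'$ attributes, and $\log B'=O(k\log(k/\varepsilon))$. By Item 3 of Theorem 1, the total number of evaluations is $(k/\varepsilon)^{O(k)}$. ∎
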